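# SOLVING MONOTONE VARIATIONAL INEQUALITIES ONE COMMODITY AT A TIME, WITH APPLICATION TO TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

A monotone Lipschitzian variational inequality is considered over a sum of $K$ compact convex sets (commodities), each accessible only through linear minimization. For given bounds on the Lipschitz constant and on the sum of the diameters, a deterministic descent algorithm brings the gap function below $\varepsilon$ with $O(K/\varepsilon+1/\varepsilon^2)$ single-commodity linear problems, in any dimension. No deterministic algorithm has a better dimension-free order, and methods that minimize only over the whole sum need order $K/\varepsilon^2$. A randomized variant needs $O(K\log(1/\varepsilon)+1/\varepsilon^2)$ such problems on average. The results are applied to asymmetric traffic assignment.

*Key words:* Variational Inequality, Gap Function, Linear Minimization Oracle, Complexity, Multicommodity Networks.

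## 1. Introduction

In traffic equilibrium models the inexpensive operation is to minimize a linear function over the flows of one commodity. Marcotte [17] used linear minimization to construct an algorithm that decreases the gap function of a monotone variational inequality to zero, assuming a Lipschitzian Jacobian. His method, like its later relatives, solves each linear problem for all $K$ commodities with the same cost vector. In high dimension such methods need order $1/\varepsilon^2$ linear problems in the worst case, hence order $K/\varepsilon^2$ single-commodity computations.

We show that the factor $K$ can be separated from $1/\varepsilon^2$, without randomization, by correcting the cost vector after each commodity is loaded. Assume that the mapping is monotone with known Lipschitz constant $L$. Let $D$ be a known bound on the diameter of the feasible set, and let $\rho D$, $\rho\ge1$, be the sum of known bounds on the diameters of the commodities. Put $\kappa=LD^2/\varepsilon\ge 2$. Our main algorithm halves the gap at every iteration, uses no derivatives, and reaches gap $\varepsilon$ after

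$$O\big(K\kappa\log(2\rho)+\rho^2\kappa^2\big)$$

single-commodity linear problems. With exact diameters one always has $\rho^2\le K$. In that range, for large $\kappa$ and large dimension, every deterministic algorithm needs $\Omega(K\kappa+\rho^2\kappa^2)$ such problems. Randomization lowers the first term to $K\log\kappa$.

Section 2 fixes the model and reviews earlier algorithms. Section 3 reduces the gap to an averaged criterion. The algorithms are given in Sections 4 and 5, the lower bounds in Section 6, and the traffic application in Section 7.

## 2. Problem formulation. Basic definitions. Earlier algorithms

Let $\Phi=\Phi_1+\dots+\Phi_K$, where the $\Phi_k\subset\mathbb R^n$ are nonempty, compact and convex. The case $K=1$ covers every compact convex set. Let $F:\Phi\to\mathbb R^n$ satisfy, in the Euclidean norm,

$$(x-y)^T(F(x)-F(y))\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|\qquad(x,y\in\Phi).$$

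The variational inequality asks for $x^*\in\Phi$ with $(x^*-y)^TF(x^*)\le0$ for every $y\in\Phi$.

**Definition 1.** Put $g(x,c)=\max_{y\in\Phi}(x-y)^Tc$. The *gap function* is $g(x)=g(x,F(x))$, and $\Gamma(x)$ denotes the corresponding set of maximizers.

The gap is nonnegative on $\Phi$ and vanishes exactly at the solutions. If $y\in\Gamma(x)$ and $\operatorname{diam}\Phi\le D$, then

$$g(y)\le\max_{u\in\Phi}(y-u)^T(F(y)-F(x))\le LD^2.\tag{1}$$

**Definition 2.** A *call* takes an index $k$ and any $c\in\mathbb R^n$, and returns a minimizer of $y^Tc$ over $\Phi_k$. An *assignment* of $x\in\Phi$ is a decomposition $x=\sum_kx_k$ with $x_k\in\Phi_k$.

Computing $g(x)$ takes one evaluation of $F$ and $K$ calls. We are given a starting assignment, the constant $L>0$, and bounds $D_k\ge\operatorname{diam}\Phi_k$ and $D\ge\operatorname{diam}\Phi$. We write

$$\Delta=\sum_kD_k,\qquad\rho=\Delta/D,\qquad\kappa=LD^2/\varepsilon,$$

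and assume $0<D\le\Delta$ and $\kappa\ge2$. Feasible points are stored with their assignments. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Suppose that $\Phi$ is written in any way as a sum of sets, and that $u_b,y_b$ lie in the $b$th summand. Every signed sum $\sum_b\pm(u_b-y_b)$ belongs to $\Phi-\Phi$. Averaging its squared norm over the signs gives

$$\sum_b\|u_b-y_b\|^2\le D^2.\tag{2}$$

In particular $\rho^2\le K$ when the $D_k$ are the exact diameters.

The recursion in the convergence theorem of [17, Proposition 4] gives $O(1/\varepsilon)$ outer iterations. The inner loop is bounded only by a compactness argument, or by the number of extreme points. Hough [10] proves convergence of the Frank–Wolfe iteration for monotone $C^1$ mappings, with rates on strongly convex sets. Harks [8] obtains $O(1/\varepsilon)$ iterations on polytopes under a coercivity assumption, with constants that depend on the instance.

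Dimension-free bounds of order $\varepsilon^{-2}$ are known for the weaker dual gap (Juditsky and Nemirovski [12], He and Harchaoui [9]) and for saddle problems (Giang-Tran and Shafiee [6]). Lower bounds of that order appear in [6, 14]. These upper bounds count linear problems over whole domains, and such a problem over $\Phi$ costs $K$ calls. For convex minimization, cutting planes give bounds logarithmic in $1/\varepsilon$ that grow with the dimension [7]. We do not compete with these in small dimension.

Methods that sample commodities at random exist for smooth minimization [13], including traffic models with a potential [11], and for separable programs with affine coupling constraints [4]. For a sum of $K$ Lipschitzian convex functions, Woodworth and Srebro [21] show that the deterministic complexity is of order $K/\varepsilon$ when proximal problems can be solved exactly for each term. Here only linear problems are available, and $F$ need not have a potential. The contribution of this paper is the dependence on $K$ in this setting.

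## 3. A property of the gap function

We use accuracy certificates in the sense of Nemirovski, Onn and Rothblum [18].

**Definition 3.** Points $y^1,\dots,y^T\in\Phi$ form a *$\delta$-certificate* for a mapping $H$ if

$$\frac1T\sum_{t=1}^T(y^t-u)^TH(y^t)\le\delta\qquad\text{for all }u\in\Phi.$$

A certificate does not directly bound the gap at its mean by $\delta$. However, certificates on shrinking copies of $\Phi$ do control the gap. The construction is in the spirit of recursive regularization [1], and (3) below is the transportation formula of [2].

**Proposition 1.** *Let $x^0\in\Phi$ and $\theta_j=4^{-j}$. For $j=0,\dots,J$, let $\bar y^j$ be the mean of a $\delta_j$-certificate for*

$$H_j(y)=F\big(x^j+\theta_j(y-x^j)\big),$$

*and let $x^{j+1}=x^j+\theta_j(\bar y^j-x^j)$. Then*

$$g(x^{J+1})\le5\sum_{j=0}^J\delta_j+\theta_JLD^2.$$

**Proof.** At stage $j$, let $y^t$ be the points of the certificate, and put $z^t=x^j+\theta_j(y^t-x^j)$. Write $\operatorname{av}$ for the average over $t$. Define

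$$c^j=\operatorname{av}F(z^t),\qquad G_j=g(x^{j+1},c^j),\qquad C_j=\operatorname{av}(y^t-\bar y^j)^TF(z^t).$$

The certificate says that $C_j+g(\bar y^j,c^j)\le\delta_j$, so $C_j\le\delta_j$. For $z\in\Phi$, monotonicity gives

$$0\le\operatorname{av}(z-z^t)^T(F(z)-F(z^t))=(z-x^{j+1})^T(F(z)-c^j)+\theta_jC_j.\tag{3}$$

Taking $z=x^{j+1}$ shows $C_j\ge0$, and hence $g(\bar y^j,c^j)\le\delta_j$.

Let $\alpha_j=\operatorname{av}(x^j-y^t)^TF(z^t)$. The certificate also gives $g(x^j,c^j)\le\alpha_j+\delta_j$. Since $g(\cdot,c)$ is affine,

$$G_j\le(1-\theta_j)\alpha_j+\delta_j.$$

In particular $G_0\le\delta_0$. For $j\ge1$, apply (3) of stage $j-1$ to the points $z^t$ of stage $j$, and divide by $\theta_j$:

$$(x^j-y^t)^TF(z^t)\le(x^j-y^t)^Tc^{j-1}+4\delta_{j-1}\le G_{j-1}+4\delta_{j-1}.$$

The right side is nonnegative, so $G_j\le G_{j-1}+4\delta_{j-1}+\delta_j$. Thus $G_J\le5\sum_j\delta_j$. Finally $\|F(x^{J+1})-c^J\|\le\theta_JLD$, and $g(x^{J+1},\cdot)$ has Lipschitz constant $D$. $\square$

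## 4. A deterministic descent algorithm for the gap function

The basic operation is a sweep through the commodities. One sweep need not approximate a projection well. We shall see that a sequence of sweeps nevertheless satisfies the cumulative inequality used to analyze projection methods.

Let $N=2^h\ge2K$. Choose integers $n_k\ge\max\{1,ND_k/(2\Delta)\}$ with sum $N$, and replace $\Phi_k$ by $n_k$ copies of $\Phi_k/n_k$. This gives *pieces* $\Psi_1,\dots,\Psi_N$ of diameter at most $2\Delta/N$. By convexity their sum is $\Phi$. A linear problem over a piece costs one call.

For $l=0,\dots,h$, divide $\{1,\dots,N\}$ into $2^l$ equal intervals, the *blocks* of level $l$. For an array $\mathbf v=(v_1,\dots,v_N)$ of vectors, put

$$\mathbf v(b)=\sum_{i\in b}v_i,\qquad|\mathbf v|_l^2=\sum_{b\text{ of level }l}\|\mathbf v(b)\|^2.$$

For arrays $\mathbf u,\mathbf y\in\prod_i\Psi_i$, inequality (2) and the size of the pieces give

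$$|\mathbf u-\mathbf y|_l\le d_l:=\min\{D,\;2^{1-l/2}\Delta\}.\tag{4}$$

At most $2\log_2(2\rho)$ indices $l\ge1$ have $d_l=D$, and the other $d_l$ sum to less than $4D$. Therefore $\sum_{l\ge1}d_l\le BD$, where

$$B=\lceil6\log_2(2\rho)\rceil.$$

Define weights and a Euclidean norm on arrays by

$$\gamma_0=1,\qquad\gamma_l=\frac{d_l}{BD}\quad(1\le l\le h),\qquad\|\mathbf v\|_*^2=\sum_{l=0}^h\frac{|\mathbf v|_l^2}{\gamma_l}.$$

Let $A_{ij}$ be the sum of the $\gamma_l$ over the levels at which $i$ and $j$ share a block. Then $A_{ij}\le A_{ii}=\omega:=\sum_l\gamma_l\le2$.

The procedure has a parameter $\beta>0$ and keeps a reference array $\mathbf z$ between sweeps. Initially $z_i=x_k/n_k$ for the pieces of commodity $k$, where $(x_k)$ is an assignment of a point $x$. Later references need not be feasible.

**Procedure SWEEP$(f)$.**

1. For $i=1,\dots,N$:
   - $e_i\leftarrow\sum_{j<i}A_{ij}r_j$.
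   - Let $y_i$ minimize $y^T(f+\beta e_i)$ over $\Psi_i$.
   - $r_i\leftarrow y_i-z_i$.
2. Let $\mathbf v^*$ maximize $\sum_i(e_i+\omega r_i)^Tv_i-16\|\mathbf v\|_*^2$ over all arrays. Set $\mathbf z\leftarrow\mathbf z+\mathbf v^*$.
3. Return $y=\sum_iy_i$.

Step 2 is an unconstrained quadratic problem, diagonal in the Haar basis, and requires no call. The dyadic treatment of partial sums in the next proof is the classical device of Rademacher and Menshov.

**Lemma 1.** *Let $y^1,\dots,y^R$ be returned by successive sweeps with arbitrary costs $f^1,\dots,f^R$, and let $y^0=x$. For every $u\in\Phi$,*

$$\sum_{s=1}^R(y^s-u)^Tf^s\le\beta\Big[32B^2D^2+\frac{4R\Delta^2}N-\frac1{20}\sum_{s=1}^R\|y^s-y^{s-1}\|^2\Big].$$

**Proof.** Fix $\mathbf u\in\prod_i\Psi_i$ with sum $u$, and consider one sweep. By the definition of $A$,

$$Q:=\sum_{l=0}^h\gamma_l|\mathbf r|_l^2=\sum_{i,j}A_{ij}r_i^Tr_j=2\sum_ie_i^Tr_i+\omega|\mathbf r|_h^2.$$

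Adding the optimality conditions of step 1, we get

$$\frac{(y-u)^Tf}\beta\le\sum_ie_i^T(u_i-y_i)=\sum_ie_i^T(u_i-z_i)-\frac Q2+\frac\omega2|\mathbf r|_h^2.$$

Since $y_i-u_i=r_i-(u_i-z_i)$, we have $\|r_i\|^2\le\|y_i-u_i\|^2+2r_i^T(u_i-z_i)$. Put $\ell(\mathbf v)=\sum_i(e_i+\omega r_i)^Tv_i$. Using (4) at level $h$, we obtain

$$\frac{(y-u)^Tf}\beta\le\ell(\mathbf u-\mathbf z)-\frac Q2+\frac{4\Delta^2}N.\tag{5}$$

Each pair $j<i$ lies in the left half $b^-$ and the right half $b^+$ of exactly one block. Hence

$$\sum_ie_i^Tv_i=\sum_{l=1}^h(\gamma_0+\dots+\gamma_{l-1})\sum_{b\text{ of level }l-1}\mathbf r(b^-)^T\mathbf v(b^+).$$

Two applications of the Cauchy–Schwarz inequality give

$$\ell(\mathbf v)\le4\sum_{l=1}^h|\mathbf r|_l|\mathbf v|_l\le4\sqrt Q\,\|\mathbf v\|_*.$$

Step 2 means that $\ell(\mathbf v)=32\langle\mathbf v^*,\mathbf v\rangle_*$ for all $\mathbf v$. It follows that $\|\mathbf v^*\|_*\le\sqrt Q/8$. With $\mathbf z^+=\mathbf z+\mathbf v^*$,

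$$\ell(\mathbf u-\mathbf z)=16\big(\|\mathbf u-\mathbf z\|_*^2-\|\mathbf u-\mathbf z^+\|_*^2+\|\mathbf v^*\|_*^2\big).$$

Substitution in (5) yields

$$\frac{(y-u)^Tf}\beta\le16\big(\|\mathbf u-\mathbf z\|_*^2-\|\mathbf u-\mathbf z^+\|_*^2\big)-\frac Q4+\frac{4\Delta^2}N.\tag{6}$$

By (4), the initial reference satisfies $\|\mathbf u-\mathbf z\|_*^2\le D^2+BD\sum_{l\ge1}d_l\le2B^2D^2$.

Let $Q_s$ be the value of $Q$ in sweep $s$, and let $Q_0=0$. The output $y^s$ differs from the sum of the references at the start of that sweep by $|\mathbf r|_0\le\sqrt{Q_s}$. That sum then moves by $|\mathbf v^*|_0\le\sqrt{Q_s}/8$. Consequently

$$\|y^s-y^{s-1}\|\le\sqrt{Q_s}+\tfrac98\sqrt{Q_{s-1}},$$

and $\sum_s\|y^s-y^{s-1}\|^2\le(17/8)^2\sum_sQ_s\le5\sum_sQ_s$. Summing (6) completes the proof. $\square$

The costs we wish to use depend on the result of the sweep itself. We predict them by extrapolation, as in [16, 19, 20], using the following standard estimate.

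**Lemma 2.** *Let $u,y^0,\dots,y^R\in\Phi$, and let $c^{-1}=c^0,c^1,\dots,c^R$ be any vectors. Put $Y=\sum_{s=1}^R\|y^s-y^{s-1}\|^2$ and $V=\sum_{s=1}^R\|c^s-c^{s-1}\|^2$. Then*

$$\sum_{s=1}^R(y^s-u)^T(c^s-2c^{s-1}+c^{s-2})\le\sqrt{V(Y+D^2)}.$$

**Proof.** By summation by parts, the left side equals

$$(y^R-u)^T(c^R-c^{R-1})-\sum_{s=2}^R(y^s-y^{s-1})^T(c^{s-1}-c^{s-2}).$$

Apply the Cauchy–Schwarz inequality. $\square$

Now let $H$ have Lipschitz constant $\Lambda>0$ on $\Phi$. As in sliding methods [15], each evaluation of $H$ serves for several inner steps. Set

$$T=\lceil2^{16}\Lambda D^2/\delta\rceil,\qquad\lambda=24\Lambda,\qquad\beta=80\lambda/B,$$

and let $N$ be the least power of two that is at least $\max\{2K,4T\rho^2/B\}$.

**Procedure CERT$(H,\Lambda,\delta)$.**

1. Initialize $\mathbf z$ from an assignment of some $x\in\Phi$. Set $w^{-1}=w^0=a^0=x$ and $c=c^-=H(x)$.
2. For $t=1,\dots,T$, perform steps 3 to 5. Then return $w^1,\dots,w^T$.
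3. $f^t\leftarrow2H(w^{t-1})-H(w^{t-2})$, and $v_0\leftarrow0$.
4. For $s=1,\dots,B$:
   - $y_s\leftarrow\text{SWEEP}(2c-c^-)$.
   - $v_s\leftarrow(Bv_{s-1}+y_s-a^{t-1})/(B+1)$.
   - $c^-\leftarrow c$, and then $c\leftarrow f^t+\lambda v_s$.
5. $w^t\leftarrow\frac1B\sum_sy_s$, and $a^t\leftarrow w^t-v_B$.

**Lemma 3.** *CERT returns a $\delta$-certificate for $H$. It uses $T$ evaluations of $H$, all in $\Phi$, and at most $4KBT+8\rho^2T^2$ calls.*

**Proof.** The $w^t$ are averages of feasible points. There are $TBN$ calls, which gives the count. Put

$$E=\sum_{t=1}^T\big(\|a^t-a^{t-1}\|^2+\|w^t-a^t\|^2\big),$$

and let $P$ be the sum of $\|v_s-v_{s-1}\|^2$ over all $t$ and $s$. The triangle inequality gives

$$\sum_t\|w^t-w^{t-1}\|^2\le6E,\qquad\sum_{t\ge2}\|f^t-f^{t-1}\|^2\le9\Lambda^2\cdot6E.\tag{7}$$

Let $V$ be the sum of the squared changes of $c$. Each change equals $\lambda(v_s-v_{s-1})$, except when $s=1$ and $t\ge2$. In that case it equals $f^t-f^{t-1}+\lambda v_1-\lambda(w^{t-1}-a^{t-1})$. Hence

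$$V\le3\lambda^2(P+E)+162\Lambda^2E\le4\lambda^2(P+E).\tag{8}$$

Number all the sweeps from $1$ to $R=TB$. Let $y^i$ be the output of sweep $i$, and let $c^i$ be the value of $c$ computed just after it. We have $4R\Delta^2/N\le B^2D^2$ and

$$\sqrt{V(Y+D^2)}\le\frac\beta{20}(Y+D^2)+\frac{5V}\beta.$$

Lemmas 1 and 2, with (8), therefore give

$$\frac1B\sum_{i=1}^R(y^i-u)^Tc^i\le34\beta BD^2+\frac{5V}{\beta B}\le2720\lambda D^2+\frac\lambda4(P+E).\tag{9}$$

Fix $t$. Step 4 gives $y_s=a^{t-1}+v_s+B(v_s-v_{s-1})$. Averaging shows that the mean of $v_1,\dots,v_B$ is $\bar v=a^t-a^{t-1}$. Thus

$$\begin{aligned}\frac1B\sum_s(u-y_s)^Tv_s&=(u-a^{t-1})^T\bar v-\frac1B\sum_s\|v_s\|^2-\sum_sv_s^T(v_s-v_{s-1})\\&\le\frac12\Big(\|u-a^{t-1}\|^2-\|u-a^t\|^2-\|\bar v\|^2-\|v_B\|^2-\sum_s\|v_s-v_{s-1}\|^2\Big).\end{aligned}$$

The sum of the right sides over $t$ is at most $(D^2-E-P)/2$. Multiply by $\lambda$ and add (9). Since $c=f^t+\lambda v_s$, we obtain

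$$\sum_t(w^t-u)^Tf^t\le2721\lambda D^2-6\Lambda E.$$

Finally, Lemma 2 applied to $w^t$ and $H(w^t)$, together with (7), gives

$$\sum_t(w^t-u)^T(H(w^t)-f^t)\le\Lambda\sqrt{6E(6E+D^2)}\le6\Lambda E+\Lambda D^2/2.$$

Adding the last two inequalities yields $\sum_t(w^t-u)^TH(w^t)\le2^{16}\Lambda D^2\le T\delta$. $\square$

**Algorithm A.** Start from $x\in\Phi$ with a given assignment.

1. If $g(x)>LD^2$, replace $x$ by a point of $\Gamma(x)$.
2. $\tau\leftarrow g(x)$. If $\tau\le\varepsilon$, STOP.
3. $x^0\leftarrow x$. Let $J$ be the least integer with $4^{-J}LD^2\le\tau/4$.
4. For $j=0,\dots,J$, run CERT$(H_j,4^{-j}L,2^{-j}\tau/40)$ and form $x^{j+1}$ as in Proposition 1.
5. $x\leftarrow x^{J+1}$. Go to 2.

**Proposition 2 (main result).** *Under the assumptions of Section 2, each execution of steps 3 to 5 divides the gap by at least two. Algorithm A stops at a point $x\in\Phi$ with $g(x)\le\varepsilon$ after*

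$$O\big(K\kappa\log(2\rho)+\rho^2\kappa^2\big)\ \text{calls}$$

*and $O(\kappa)$ evaluations of $F$, all at points of $\Phi$.*

**Proof.** By (1), $\tau\le LD^2$ at the first iteration. The mapping $H_j$ has Lipschitz constant $4^{-j}L$. Lemma 3 and Proposition 1 give $g(x^{J+1})\le\tau/4+\tau/4$.

Put $\nu=LD^2/\tau\ge1$. The choice of $J$ gives $2^J<4\sqrt\nu$, so $2^{-j}\nu\ge1/4$ for $j\le J$. Stage $j$ therefore has $T=O(2^{-j}\nu)$, rounding included. Summing over $j$, an iteration costs $O(KB\nu+\rho^2\nu^2)$ calls and $O(\nu)$ evaluations, including the computation of the gap. The successive values of $\nu$ at least double and remain below $\kappa$. Their sum is at most $2\kappa$, and the sum of their squares is at most $2\kappa^2$. $\square$

**Remark.** One may always take $D=\Delta$, and the bound is then $O(K\kappa+\kappa^2)$. For $K\ge\kappa$ this is the work of $O(\kappa)$ evaluations of the gap function. The whole computation then has the order in $\varepsilon$ that [17] gives for the number of outer iterations alone.

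## 5. A randomized variant

Random choice of commodities allows the gap to be halved with $O(1)$ calls per commodity on average, when $K$ is large. We combine block sampling [13], the prediction step of Popov [19], and a regularized gap function of the kind used in [3, 5].

Given $x^0\in\Phi$ with $0<\tau=g(x^0)\le LD^2$, set

$$\beta=\frac\tau{8D^2},\qquad\sigma=\frac\beta{4L}\le\frac1{32},\qquad\theta=\sigma(2-\sigma),\qquad T=\lceil3/\sigma\rceil,$$

$$m=\lceil5\sigma K+48\rho^2/\sigma\rceil,\qquad M=\frac{m(1-\theta)}\theta\ge2K,\qquad\pi_k=\frac1{2K}+\frac{D_k}{2\Delta}.$$

**Algorithm B.** Keep steps 1 and 2 of Algorithm A, and continue as follows.

3. $x^0\leftarrow x$ and $w^0\leftarrow x$. For $t=0,\dots,T-1$, perform steps 4 to 6.
4. $f\leftarrow F(w^t)$, $q\leftarrow x^t$, and $u\leftarrow x^t$ with its assignment $(u_k)$. Throughout, $u=\sum_ku_k$.
5. For $s=1,\dots,2m$:
   - Draw $k$ independently with probability $\pi_k$.
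   - Let $y$ minimize $y^T(f+\beta(q-x^0))$ over $\Phi_k$.
   - $Y_s\leftarrow u+(y-u_k)/\pi_k$, and $q\leftarrow(Y_1+\dots+Y_s)/s$.
   - If $s>m$, set $u_k\leftarrow u_k+(y-u_k)/((M+s-m)\pi_k)$.
6. $w^{t+1}\leftarrow u$, and $x^{t+1}\leftarrow x^t+(\sigma/\theta)(u-x^t)$.
7. If the last of these points $x^{t+1}$ has gap at most $\tau/2$, it replaces $x$. Go to 2.

Since $M\pi_k\ge1$, the points $u$, $w^t$ and $x^t$ are feasible. Let $v^{t+1}$ be the mean of $Y_{m+1},\dots,Y_{2m}$, and put $v^0=x^0$. At the end of step 5 we have $u=(Mx^t+mv^{t+1})/(M+m)$. It follows that

$$x^{t+1}=x^t+\sigma(v^{t+1}-x^t),\qquad w^t=x^t+\sigma(v^t-x^t).\tag{10}$$

Let $\varphi_c(y)=c^Ty+\frac\beta2\|y-x^0\|^2$. Denote its minimizer over $\Phi$ by $y(c)$ and its minimum by $\psi(c)$. The function $\psi$ has gradient $y(\cdot)$, which has Lipschitz constant $1/\beta$. Put

$$b(c,v)=\varphi_c(v)-\psi(c)=\nabla\varphi_c(y(c))^T(v-y(c))+\tfrac\beta2\|v-y(c)\|^2.$$

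If $c$ is fixed and $v$ is a random vector with mean in $\Phi$, the linear term has nonnegative expectation. Thus

$$\mathbb E\,b(c,v)\ge\tfrac\beta2\,\mathbb E\|v-y(c)\|^2.\tag{11}$$

**Lemma 4.** *Conditionally on the state at step 4, the vector $v^{t+1}$ has mean in $\Phi$, and $\mathbb E\,b(f,v^{t+1})\le\eta:=12\beta\Delta^2/m$.*

**Proof.** Let $y^*=y(f)$. Given the past, the mean of $Y_s$ minimizes $y^T\nabla\varphi_f(q)$ over $\Phi$. This proves the first assertion, and shows that

$$\ell_s:=\mathbb E\,\nabla\varphi_f(y^*)^T(Y_s-y^*)\ge0.$$

Also $\mathbb E\|Y_s-y^*\|^2\le D^2+\sum_kD_k^2/\pi_k\le3\Delta^2$.

Put $Z_s=\sum_{j\le s}(Y_j-y^*)$. At draw $s\ge2$ we have $\nabla\varphi_f(q)=\nabla\varphi_f(y^*)+\beta Z_{s-1}/(s-1)$. Hence $\beta\,\mathbb E\,Z_{s-1}^T(Y_s-y^*)\le-(s-1)\ell_s$, and by induction

$$\mathbb E\|Z_s\|^2+\frac2\beta\sum_{j\le s}(j-1)\ell_j\le3s\Delta^2.$$

The mean of $\ell_{m+1},\dots,\ell_{2m}$ is therefore at most $3\beta\Delta^2/m$. Since $v^{t+1}-y^*=(Z_{2m}-Z_m)/m$, we also have $\mathbb E\|v^{t+1}-y^*\|^2\le18\Delta^2/m$. Adding the two terms of $b$ gives the bound. $\square$

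**Proposition 3.** *Under the assumptions of Section 2, Algorithm B stops almost surely at a point $x\in\Phi$ with $g(x)\le\varepsilon$. In expectation it makes $O(K\log\kappa+\rho^2\kappa^2)$ calls and $O(\kappa)$ evaluations of $F$, all in $\Phi$.*

**Proof.** Define

$$U(x)=x^TF(x)-\psi(F(x)),\qquad W_t=U(x^t)+\tfrac\beta2\|v^t-y(F(x^t))\|^2.$$

Then $W_0\le\tau$ and $g(x^t)\le W_t+\beta D^2/2$.

Condition on the state at step 4. Write $x,v,c$ for $x^t,v^t,F(x^t)$, and use primes for the index $t+1$. By (10) and monotonicity, $(x-v')^Tc'\le(x-v')^Tc$. Hence

$$\begin{aligned}U(x')&=(1-\sigma)(x-v')^Tc'+v'^Tc'-\psi(c')\\&\le(1-\sigma)\big(U(x)-b(c,v')\big)+b(c',v').\end{aligned}\tag{12}$$

By (10) again, $\|c'-f\|\le\frac\beta4\|v'-v\|$. The smoothness of $\psi$ gives

$$b(c',v')\le b(f,v')+\tfrac\beta2\|v'-y(f)\|^2+\|c'-f\|^2/\beta.$$

Put $S=\mathbb E\|v'-v\|^2$. Lemma 4, inequality (11) and the Lipschitz property of $y(\cdot)$ give

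$$\mathbb E\,b(c',v')\le2\eta+\frac{\beta S}{16},\qquad\frac\beta2\,\mathbb E\|v'-y(c')\|^2\le2\eta+\frac{\beta S}{16},$$

$$\mathbb E\,b(c,v')+\frac\beta2\|v-y(c)\|^2\ge\frac{\beta S}4.$$

Combining these with (12),

$$\mathbb E\,W_{t+1}\le(1-\sigma)(W_t-\beta S/4)+4\eta+\beta S/8\le(1-\sigma)W_t+4\eta.$$

The expected gap tested at step 7 is thus at most $e^{-3}\tau+4\eta/\sigma+\tau/16$. This is at most $\tau/4$, because $4\eta/\sigma\le\tau/8$. By Markov's inequality, each trial is accepted with probability at least $1/2$.

With $\nu=LD^2/\tau$, a trial costs $2mT+O(K)=O(K+\rho^2\nu^2)$ calls and $O(\nu)$ evaluations. There are at most $1+\log_2\kappa$ distinct values of $\nu$, and we sum as in Proposition 2. $\square$

## 6. Lower bounds

We consider algorithms that receive the data of Section 2 and learn about the $\Phi_k$ only through calls. They must return a point of $\Phi$ on every problem compatible with the data, for every outcome of their random choices. They may know $F$ completely.

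The output of such an algorithm lies in $\sum_k\hat\Phi_k$, where $\hat\Phi_k$ is the convex hull of the starting point and the answers of commodity $k$. Indeed, the same run occurs when each $\Phi_k$ is replaced by $\hat\Phi_k$.

Part 1 below uses the sparsity argument of Lan [14] (see also [6]). Part 3 adapts the adversary of Woodworth and Srebro [21].

**Proposition 4.** *Let $1\le\rho\le\sqrt K$ and $\kappa\ge240$. Among problems with these parameters, in sufficiently large dimension:*

1. *There is one on which any run that returns a point of gap at most $\varepsilon$ makes at least $\lfloor\rho^2\rfloor(\kappa^2/49-1)$ calls.*
2. *There is one on which any such run makes at least $K$ calls.*
3. *If $K\ge2$, any deterministic algorithm that always reaches gap $\varepsilon$ makes more than $(\kappa/80-2)\lfloor K/2\rfloor$ calls on some problem.*

**Proof.** In parts 1 and 3 we use $F(\xi,\zeta)=(\zeta,-\xi)$, with $L=1$. Let $\mathbb B$ be the unit ball of $\mathbb R^q$. In all three parts the bounds $D_k$ are increased, if necessary, so that $\Delta=\rho D$.

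*Part 1.* Let $m=\lfloor\rho^2\rfloor$ and $q\ge\kappa^2$. Give each of $m$ commodities its own coordinates, and let its set be the product of the unit simplex of $\mathbb R^q$ with $\mathbb B$. The other sets are $\{0\}$. Then $D^2=6m$ and $\varepsilon=6m/\kappa$. Starting points and answers have a vertex as their simplex component.

The contribution of commodity $k\le m$ to the gap is $\|\xi\|-\min_i\zeta_i\ge\|\xi\|-1/\kappa$. After $N_k$ calls to it, $\xi$ has at most $N_k+1$ nonzero entries, so $\|\xi\|\ge(N_k+1)^{-1/2}$. By Jensen's inequality, gap at most $\varepsilon$ requires $(1+\sum_kN_k/m)^{-1/2}\le7/\kappa$.

*Part 2.* Take $\Phi_k=[0,1/K]$ on a coordinate axis, with starting points $1/K$. Let $D=L=1$ and $F\equiv2K\varepsilon$ along that axis. A commodity that is never called contributes $2\varepsilon$ to the gap.

*Part 3.* Let $m=\lceil\kappa/80\rceil-2$, $p=4m+3$, $r=\sqrt{p+1}$ and $q\ge p+1+mK$. We shall choose orthonormal vectors $e_0,\dots,e_p$ and sets $I_1,\dots,I_p$, each containing at least $K/2$ commodities. Define

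$$X_k=\frac{e_0}K+\sum_{j:\,k\in I_j}\Big[0,\frac{e_j-e_{j-1}}{|I_j|}\Big],\qquad\Phi_k=X_k\times\frac rK\mathbb B,$$

with starting points $(e_0/K,0)$. We have $(\operatorname{diam}\Phi_k)^2\le(16p+4r^2)/K^2$. We may therefore take $D^2=80(m+1)$, which gives $\varepsilon<1$. A call whose cost has $\xi$-part $c$ uses the far end of segment $j$ if $c^T(e_j-e_{j-1})<0$, and the origin otherwise.

Fix $e_0$, and suppose that the algorithm makes at most $m$ rounds of $\lfloor K/2\rfloor$ calls. During round $j$, answer using only the segments with index below $j$. At its end, let $I_j$ consist of the commodities not called in that round. Choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all vectors $c$ submitted so far. When the algorithm stops, complete the construction in the same way, with empty rounds.

These answers are correct for the final problem. A commodity called in round $j$ does not own segment $j$, and its cost vector is orthogonal to all later segments.

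The output has $\xi$ in the affine hull of $e_0,\dots,e_m$, so $\|\xi\|\ge(m+1)^{-1/2}=2/r$. The set $X=\sum_kX_k$ contains every $e_j$, and hence their mean, which has norm $1/r$. Therefore

$$g(\xi,\zeta)=r\|\xi\|-\min_{\xi'\in X}\zeta^T\xi'\ge2-1>\varepsilon.\qquad\square$$

**Remark.** In the range of Proposition 4, Algorithm A has optimal order among deterministic algorithms when $\rho$ is bounded. It has optimal order among all algorithms when $K\log(2\rho)\le\rho^2\kappa$. We do not know whether the factor $\log(2\rho)$ is needed in the remaining cases. Algorithm B matches parts 1 and 2 up to the factor $\log\kappa$ in its first term.

Part 1 with one commodity shows that order $\kappa^2$ linear problems over $\Phi$ are necessary. Dividing that set into $K$ equal parts gives $\Omega(K\kappa^2)$ calls for methods that always submit the same cost to all commodities.

## 7. Application to the traffic assignment problem

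Let commodity $k$ be an origin-destination pair with demand $q_k$, and let $Q=\sum_kq_k$. Let $F$ give the link costs as a function of the total link flows. We assume that $F$ is monotone and Lipschitzian, with no symmetry. The corrected costs submitted by our algorithms may have negative entries, and this can be handled in two ways.

Suppose first that each commodity is routed on an acyclic subnetwork whose paths have at most $\ell$ links. Let $\Phi_k$ be $q_k$ times the convex hull of their incidence vectors. A call is then one shortest path computation, whatever the signs of the costs. We may take $D_k=q_k\sqrt{2\ell}$ and $D=\Delta$. An average excess cost $g(x)/Q\le\bar\varepsilon$ corresponds to

$$\kappa=2\ell LQ/\bar\varepsilon,$$

which does not depend on how demand is divided among commodities. Algorithm A needs $O(K\kappa+\kappa^2)$ shortest paths, and Algorithm B needs $O(K\log\kappa+\kappa^2)$ in expectation.

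On a general network with $n$ links, suppose that $F$ is monotone and $L$-Lipschitzian on $[0,Q]^n$, with all components at least $c_0>0$. Let $\Phi_k$ consist of the vectors of $[0,q_k]^n$ that dominate a mixture of path flows of value $q_k$. A call finds a shortest path for the positive part of the cost, and also puts flow $q_k$ on every link of negative cost. Here we take $D_k=q_k\sqrt n$ and $D=\Delta$.

By recording the path part of each answer, we obtain the output in the form $x=\tilde x+s$, where $\tilde x$ is a true flow and $s\ge0$. Since costs are positive, the gap of a true flow is the same for the enlarged and the original sets. Moreover

$$g(x)\ge g(\tilde x,F(x))+c_0\|s\|,\qquad g(\tilde x)\le g(\tilde x,F(x))+LD\|s\|.$$

Thus $g(\tilde x)\le\max\{1,LD/c_0\}\,g(x)$. After dividing the tolerance by this factor, the same bounds hold using only shortest paths with nonnegative lengths.

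The numerical constants in this paper have not been optimized, and no claim is made about practical running times.
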